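# Comparing Depths of Random ReLU-Type Networks: An Average-Case Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts of linear regions suggest that depth brings little to a network with random parameters. We prove that such a network nevertheless needs every one of its layers. Consider a ReLU or leaky ReLU network with $l$ hidden layers of width $n$ and Gaussian parameters. With high probability, every network with $l-1$ hidden layers, $s$ neurons and arbitrary weights differs from it by at least $s^{-O(l)}$ on a fraction $\exp(-O_l(\log^2 s))$ of standard Gaussian inputs. This holds for all $n\leqslant s\leqslant \exp(n^c)$. With the fraction $\exp(-O(l^7\log^3 s))$, it holds for all depths $l\leqslant n^c$. We thus obtain an $L^2$ hierarchy between adjacent depths in which neither the target nor the input distribution is designed. We also show that, for large fixed depth, the order $\log^2 s$ cannot be improved without proving superpolynomial lower bounds for threshold circuits.

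## 1 Introduction

The benefit of depth has been studied in two settings, with opposite conclusions. When the weights are chosen by hand, deep networks have many more linear regions than shallow ones [MPCB14], and they compute functions that shallow ones cannot efficiently approximate (e.g. [ES16], [Tel16], [LS17], [Yar17], [Saf26]). When the weights are random, the advantage in linear regions disappears [HR19], and it can even be reversed. Wang [Wan26] proved that 2 hidden layers of width $pq$ have more linear regions in expectation than $2q$ hidden layers of width $p$, for $q\geqslant2$ and input dimension at least $pq$.

As pointed out in [Wan26, Section 1.1], the two conclusions are compatible, because the separations use target-dependent parameters. This leaves open the question for which region counts are a proxy: *does a typical deep network compute something that a shallower network cannot?*

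In this paper, we answer this question affirmatively, even when only one layer is removed and the error is measured on random inputs. Following [Wan26], we say that ReLU and leaky ReLU networks are of *ReLU-type*. We scale the activation $\sigma$ so that $\mathbb E\,\sigma(Z)^2=1$ for $Z\sim N(0,1)$, which supplies the gain used in [HZRS15].

**Theorem 1.1.** *There are constants $c,C>0$, depending only on the negative slope of $\sigma$, with the following property. Let $n\geqslant C$, $2\leqslant l\leqslant n^c$ and $n\leqslant M\leqslant n^2$. Let $F:\mathbb R^M\to\mathbb R$ be computed by a fully connected network with $l$ hidden layers of width $n$. Suppose that the parameters are independent, with weights $N(0,1/\text{fan-in})$ and biases $N(0,\beta^2)$, where $0\leqslant\beta\leqslant1$. Then with probability at least $1-n^{-c}$, for every $s\in[n,\exp(n^c)]$, every ReLU-type network $G$ with at most $l-1$ hidden layers and at most $s$ hidden neurons satisfies*

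$$\Pr_{x\sim N(0,I_M)}\Big[\,|F(x)-G(x)|\geqslant s^{-Cl}\Big]\ \geqslant\ \exp\Big(-C\,l^3\min\{2^l,\ l^4\log s\}\,\log^2 s\Big).$$

Theorem 1.1 is Part 1 of Theorem 3.5. The network $G$ may depend on $F$, have weights of any size, and use skip connections. For fixed $l$, reaching $L^2$ error $n^{-\omega(\log n)}$ with one layer fewer therefore takes superpolynomially many neurons. For every $l\leqslant n^c$, exact computation with one layer fewer takes more than $\exp(n^c)$ neurons.

For example, fix $q\geqslant2$ and let $p$ be large. Although the $p\times 2q$ network has fewer expected regions than the $pq\times2$ network, a typical $p\times 2q$ network cannot be reproduced by 2 hidden layers with $\exp(p^c)$ neurons.

The key observation is Theorem 3.3. Mark a few neurons in each layer, and fix all but a few input coordinates at random. The other neurons then act as biases and skip connections for the marked ones. We show that, in a single typical network, these effective parameters come close to any prescribed values with a probability that we can bound from below. We use this freedom to make every layer fold its input.

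Our contributions are the following:

- An average-case separation between all adjacent depths up to $n^c$, for random networks and Gaussian inputs (Theorem 3.5).
- A conditional upper bound of matching order in $s$, which shows that a better order at large fixed depth would imply new circuit lower bounds (Theorem 3.6).
- A Monte-Carlo consequence: at fixed depth, a random sample of quasi-polynomial size rules out all shallower networks of polynomial size at once (Corollary 3.7).

### 1.1 Comparison with related works

The closest result is the hierarchy of Safran [Saf26]. For each fixed depth, it gives a 1-Lipschitz function on $\mathbb R^d$, computed with width $O(d^4)$, which needs width $\Omega(2^d/d)$ to be approximated to constant $L^2$ error with one layer fewer. The function and the distribution are both constructed for this purpose. The distribution lies at distance $2^{\Theta(d^3)}$ from the origin, so the accuracy is exponentially small once the radius and the Lipschitz constant are normalized. That size bound is larger than our unoptimized $\exp(n^c)$. On the other hand, our separation holds for most networks, under the standard Gaussian distribution, and from quasi-polynomial accuracy onward.

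Grillo and Montúfar [GM26, Proposition 6.1] find an open set of parameters whose functions have no shallower representation *with generic parameters*. This does not cover arbitrary shallower networks, approximation, or most initializations. Almost all deep convolutional arithmetic circuits are hard for shallow ones [CSS16], but the corresponding statement fails for convolutional rectifier networks [CS16]. At constant accuracy, random networks of fixed depth are close to low-degree polynomials [DSV23], so a separation should only be expected at small errors.

Several ideas in our proofs come from earlier work. Removing a first layer on a set that avoids its hyperplanes is the principle of [SRV24] and [Saf26], and [Saf26] iterates it over many small copies of a hard function. Proposition 3.4 follows that scheme, with random subspaces in place of designed points and with a sign-counting argument in the style of [Odl88]. Random restrictions are a standard tool for Boolean depth hierarchies; see [RST15]. The covariance recursion in Section A.1 is the usual mean-field recursion [PLR+16], for which we need explicit error bounds. Theorem 3.3 is a small-scale version of the projection phenomenon of [DF84], and is similar in spirit to adversarial reprogramming [EL22]. The connection between depth separation and threshold circuits behind Theorem 3.6 is due to [VS20].

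### 1.2 Limitations

The results are asymptotic, and the constants are far from practical: our proof takes $c=10^{-4}$. It uses Gaussian weights, so it covers neither uniform initialization nor trained networks. We do not reach size $2^{\Omega(n)}$, and the dependence on $l$ is probably not optimal. Theorem 3.6 is a barrier to improving the lower bound, and does not assert that its hypothesis is true.

## 2 Preliminaries and notations

### 2.1 The basics

The layers are numbered $0,\dots,l+1$ and have sizes $n_0=M$, $n_1=\dots=n_l=n$ and $n_{l+1}=1$. We regard the input coordinates as the neurons of layer $0$. We write $w_{je}$ for the weight from neuron $e$ to neuron $j$, $B_j$ for the bias of $j$, and $z_j(x)$ for its pre-activation. The function $F$ is the pre-activation of the output neuron. The scaled activation has the form

$$\sigma(z)=az+b|z|,\qquad a\geqslant b>0,\quad a^2+b^2=1,$$

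where $a=b$ is the ReLU case. In particular, $\sigma$ is $\sqrt2$-Lipschitz. We set $\sigma'(0)=a$.

Let $\mathcal G(k,s)$ be the class of functions computed with at most $k$ hidden layers and at most $s$ hidden neurons. Each hidden neuron applies a ReLU or leaky ReLU to an affine function of the input and of all earlier layers. The output is an affine function of the input and of all hidden neurons.

We write $\gamma$ for the standard Gaussian measure in any dimension, and $\|\cdot\|$ for the Euclidean or operator norm. Unless stated otherwise, constants depend only on $\sigma$, and $n$ is sufficiently large.

### 2.2 Marked neurons and restrictions

Given integers $m_0,\dots,m_l$ and $m_{l+1}=1$, let $J_i$ consist of the first $m_i$ neurons of layer $i$. We call these neurons *marked* and the others *bulk*, and we put $m=\sum_i m_i$. We write an input as $x=(\sqrt{M/n}\,u,\ y)$, where $u\in\mathbb R^{m_0}$.

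For any neuron $j$ in layer $i\geqslant1$ and any marked neuron $k\in J_p$, define

$$\zeta_j(y)=B_j+\sum_e w_{je}\,\sigma(\zeta_e(y)),\qquad
X_{jk}(y)=\begin{cases}\sum_e w_{je}\,\sigma'(\zeta_e(y))\,X_{ek}(y),& p\leqslant i-2,\\ \sqrt{n_{i-1}}\;w_{jk},& p=i-1,\\ 0,&p\geqslant i.\end{cases}$$

The sums run over the bulk neurons $e$ of layer $i-1$, and $\sigma(\zeta_e(y))$ is read as $y_e$ when $i=1$. Thus $\zeta_j$ is the pre-activation of $j$ when all marked outputs are set to zero, and $X_{jk}$ measures the influence of $k$ on $j$.

The numbers $\zeta_j$ and $X_{jk}$, with $j$ marked and $p<i$, are the *effective parameters*. Those $X_{jk}$ with $p=i-1$ do not depend on $y$, and we call them *fixed*. All other effective parameters are *free*.

Let $\zeta$ be the vector of the $\zeta_j$ with $j\in J_1\cup\dots\cup J_{l+1}$. On the same rows, split the matrix $(n^{-1/2}X_{jk})$ into $A_0$, with columns $J_0$, and $A$, with the remaining columns. The matrix $A$ is square and strictly lower triangular. Hence the system

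$$z=\zeta+A_0u+A\,\sigma(z)\tag{1}$$

has a unique solution $z$.

We call $y$ *stable* if $|\zeta_e(y)|\geqslant n^{-2}$ and $|X_{ek}(y)|\leqslant n^{1/2}$ for every hidden bulk neuron $e$ and every marked $k$.

**Lemma 2.1.** *Suppose that $m\leqslant n$, $y$ is stable, $\|A_0\|,\|A\|\leqslant1/3$, and $\|\zeta\|,\|u\|\leqslant n^{-4}$. Then the solution of (1) lists the pre-activations of the marked neurons at $x$. In particular, its last coordinate is $F(x)$.*

*Proof.* By (1), $\|z\|\leqslant3n^{-4}$. So the vector $o=(u,\sigma(z))$ satisfies $\sum_k|o_k|\leqslant6\sqrt m\,n^{-4}<n^{-2}$. We show by induction on the layer that every neuron $j$ satisfies

$$z_j(x)=\zeta_j+n^{-1/2}\sum_kX_{jk}o_k .$$

For layer 1 this follows from the definitions. Suppose that it holds in layer $i-1$. Then each marked neuron $k$ of that layer outputs $o_k$. For each bulk neuron $e$ of that layer, stability gives $|z_e-\zeta_e|<|\zeta_e|$, and hence $\sigma(z_e)=\sigma(\zeta_e)+\sigma'(\zeta_e)(z_e-\zeta_e)$. Substituting these outputs gives the formula in layer $i$. □

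### 2.3 Folding chains

For an integer $s\geqslant\max\{16,l\}$, put

$$t=\lceil3\log_2s\rceil,\qquad\rho=s^{-11}.$$

Let $t<m_i\leqslant r_i\leqslant s$ for $1\leqslant i\leqslant l$, and let $r_{l+1}=1$. On $\mathbb R^{r_i}$, let $\tau_i$ replace the first $m_i$ coordinates by their absolute values, and let $\mathbf 1_i$ be the indicator vector of these coordinates.

We call an $r_{i+1}\times r_i$ matrix $C_i$ *spread* if $\|C_i\|\leqslant2$ and

$$\big\|(C_i^\top\lambda)_{[m_i]\setminus T}\big\|\geqslant\|\lambda\|/s\quad\text{for all }\lambda\in\mathbb R^{r_{i+1}}\text{ and all }T\subset[m_i]\text{ with }|T|=t .$$

Here the subscript denotes restriction to a set of coordinates. A *folding chain* is a function $f(v_1)=v_{l+1}$ defined by spread matrices through

$$v_{i+1}=C_i\big(\tau_i(v_i)-\rho^i\mathbf 1_i\big),\qquad i=1,\dots,l.\tag{2}$$

We write $\mathbb B_i$ for the closed ball of radius $s\rho^i$ around the origin of $\mathbb R^{r_i}$.

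## 3 Theoretical results

We first record the standing assumptions.

**Notation-Condition 3.1.** *The network is as in Section 2.1, with $l\geqslant2$ and $n\leqslant M\leqslant n^2$. Its parameters are independent. The weights into layer $i$ are $N(0,1/n_{i-1})$, and the biases are $N(0,\beta^2)$ with $0\leqslant\beta\leqslant1$.*

**Notation-Condition 3.2.** *Assume Notation-Condition 3.1. Put $K=n^{1/1000}$, and mark neurons as in Section 2.2, with $l,m\leqslant K$.*

### 3.1 Steering the effective parameters

Choose $d\geqslant1$ of the free effective parameters, call them *steered*, and collect them in a vector $\Theta'(y)$. Collect all other effective parameters, free or fixed, in $\Theta(y)$. We call a Borel set $\Omega$ of values of $\Theta$ *likely* if it has probability at least $1-n^{-1/4}$ under every Gaussian law whose coordinates are independent, with arbitrary means and with variances at least $K^{-3}$.

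**Theorem 3.3.** *Assume Notation-Condition 3.2. Let $\Omega$ be likely, and put $\Omega_K=\{\theta\in\Omega:\|\theta\|_\infty\leqslant K\}$. Let $\psi:\Omega_K\to[-1,1]^d$ be Borel, and let $e^{-K}\leqslant\varepsilon\leqslant1$. With probability $1-O(n^{-1/12})$ over the network,*

$$\gamma\big\{y\text{ stable}:\ \Theta(y)\in\Omega_K,\ \ \|\Theta'(y)-\psi(\Theta(y))\|_\infty\leqslant\varepsilon\big\}\ \geqslant\ \big(\varepsilon\,n^{-O(l^3)}\big)^d .$$

The proof is in Section A.2. The difficulty is to obtain the bound for most individual networks, since the set in question is very small and its measure does not concentrate around its mean. The free parameters at different inputs share a common component. We condition on an estimate of this component, after which independent inputs give almost independent parameters, and a second moment argument applies.

### 3.2 Comparison with respect to depth

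The deterministic part of the argument is the following.

**Proposition 3.4.** *For every folding chain $f$ and every $G\in\mathcal G(l-1,s)$, the set $\{v\in\mathbb B_1:|f(v)-G(v)|\geqslant2\rho^{l+1}\}$ has Lebesgue measure at least $\rho^{2lr_1}/6$.*

Each step of (2) has many local affine right inverses. A fixed hyperplane is unlikely to meet the image of a random one. Composing with such an inverse removes one layer from $f$ and one from $G$. After $l-1$ steps, $G$ is affine while $f$ still has a kink.

Combining this with Theorem 3.3 gives the main result.

**Theorem 3.5.** *Assume Notation-Condition 3.1. There are constants $c,C>0$ such that, if $l\leqslant n^c$, the following holds with probability at least $1-n^{-c}$. Let $n\leqslant s\leqslant\exp(n^c)$, and put*

$$\delta=\exp\big(-C\,l^3\min\{2^l,\ l^4\log s\}\log^2s\big).$$

*Then for every $G\in\mathcal G(l-1,s)$ we have*

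1. *$\gamma\{x:|F(x)-G(x)|\geqslant s^{-Cl}\}\geqslant\delta$.*
2. *$\|F-G\|_{L^2(\gamma)}\geqslant\|F-G\|_{L^1(\gamma)}\geqslant\delta^2$.*
3. *$\max_{\|x\|\leqslant2\sqrt M}|F(x)-G(x)|\geqslant s^{-Cl}$.*

We sketch the proof, which is given in Section A.2. We steer the system (1) to a folding chain in one of two ways. In the first, we steer only the biases $\zeta$. Each marked layer must then outnumber all later marked layers together, which takes $O(2^l\log s)$ neurons. In the second, we also steer the skip connections so that they cancel. Each marked layer then only has to outnumber the next one, which takes $O(l^2\log s)$ neurons. The weights between adjacent marked layers cannot be steered. This is why Proposition 3.4 is stated for arbitrary spread matrices, and it is what lets us separate adjacent depths.

One might hope to replace $\exp(-O_l(\log^2s))$ by a power of $s$. The next result shows what that would entail. A *threshold circuit* is a Boolean circuit whose gates are linear threshold functions with arbitrary real weights.

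**Theorem 3.6.** *Assume Notation-Condition 3.1 with $l$ fixed. Suppose that, for some fixed $k$, every language in $\mathsf P$ has threshold circuits of depth $k$ and polynomial size. Then there are constants $c',C'>0$, independent of $n$ and $s$, such that for $n^{C'}\leqslant s\leqslant\exp(n^{c'})$, with probability at least $1-1/n$,*

1. *some $G\in\mathcal G(k+4,s)$ satisfies $\gamma\{F\neq G\}\leqslant\exp(-c'\log^2s)$;*
2. *some $G\in\mathcal G(k+5,s)$ satisfies $\|F-G\|_{L^2(\gamma)}\leqslant\exp(-c'\log^2s)$.*

As far as we know, the hypothesis has not been refuted for any $k\geqslant2$; see the discussions in [VS20] and [Saf26]. For fixed $l\geqslant k+6$, replacing $\log^2s$ by $o(\log^2s)$ in Part 1 or Part 2 of Theorem 3.5 would refute it.

### 3.3 Monte-Carlo detection of depth

The Monte-Carlo method of [Wan26] compares networks through their linear patterns (the local affine functions) at random inputs. Theorem 3.5 shows that a random sample also witnesses the depth.

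**Corollary 3.7.** *Let $F$ satisfy the conclusion of Theorem 3.5, fix $s$ as there, and draw $\lceil\delta^{-2}\rceil$ independent inputs from $\gamma$. With probability at least $1-1/s$, every $G\in\mathcal G(l-1,s)$ differs from $F$ by at least $s^{-Cl}$ at some sampled input. In particular, no such $G$ reproduces all the sampled linear patterns.*

## A Appendix

### A.1 Covariances at two independent inputs

For standard Gaussians $Z,Z'$ with correlation $\omega$, put $\kappa(\omega)=\mathbb E\,\sigma(Z)\sigma(Z')$. Then $\kappa(1)=1$, $\kappa(0)\geqslant0$, and

$$\kappa'(\omega)=\mathbb E\,\sigma'(Z)\sigma'(Z')=1-\tfrac{2b^2}{\pi}\arccos\omega\ \in[0,1].$$

Put $q_i=1+i\beta^2$, and define $\omega_i\in[0,1]$ by $q_1\omega_1=\beta^2$ and $q_{i+1}\omega_{i+1}=q_i\kappa(\omega_i)+\beta^2$.

**Lemma A.1.** *The gap $g_i=q_i(1-\omega_i)$ satisfies $i^{-2}\leqslant g_i\leqslant1$. Moreover, $1-\kappa'(\omega_i)\geqslant\frac{2b^2}{\pi}\,i^{-3/2}$.*

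*Proof.* We have $g_1=1$ and $g_{i+1}=q_i\int_{\omega_i}^1\kappa'$, so $g_i\kappa'(\omega_i)\leqslant g_{i+1}\leqslant g_i$. On $[0,1]$,

$$\sqrt{2(1-\omega)}\leqslant\arccos\omega\leqslant\tfrac\pi2\sqrt{1-\omega}.$$

The upper bound gives $g_{i+1}\geqslant g_i(1-\sqrt{g_i}/2)$. Since $(1-x)^{-1/2}\leqslant1+x$ on $[0,\frac12]$, we get $g_{i+1}^{-1/2}\leqslant g_i^{-1/2}+\frac12$, which proves the first claim. The second follows from the lower bound on $\arccos$ and from $1-\omega_i=g_i/q_i\geqslant1/(2i^3)$. □

Fix $y,y'$ and the parameters of the bulk neurons before layer $i$. As $j$ ranges over layer $i$, the vectors

$$\big(\zeta_j(y),\ \zeta_j(y'),\ (X_{jk}(y))_k,\ (X_{jk}(y'))_k\big),\qquad k\in J_0\cup\dots\cup J_{i-1},$$

are independent centered Gaussian vectors with a common covariance. Write $(Z,Z',(X_k),(X_k'))$ for one of them. We define the *nominal* covariances by

$$\operatorname{Var}Z=\operatorname{Var}Z'=q_i,\qquad\operatorname{Cov}(Z,Z')=q_i\omega_i,$$

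$$\operatorname{Var}X_k=\operatorname{Var}X'_k=1,\qquad\operatorname{Cov}(X_k,X_k')=\prod_{p<h<i}\kappa'(\omega_h)\quad(k\in J_p),$$

with all other covariances equal to zero. We call $(y,y')$ *regular* if, in all layers $1,\dots,l+1$, every covariance is within $n^{-1/4}$ of its nominal value.

**Lemma A.2.** *Assume Notation-Condition 3.2, and let $y,y'\sim\gamma$ be independent. Then $(y,y')$ is regular with probability at least $1-\exp(-n^{1/4})$ over the inputs and the network.*

*Proof.* Put $\eta=n^{-1/3}$. Suppose that the required bounds hold in layer $i$, and consider a covariance in layer $i+1$. If it involves some $k\in J_i$, it equals its nominal value. Otherwise, apart from a term $\beta^2$ in the covariances of $Z$ and $Z'$, it is $1/n$ times a sum of $n-m_i$ independent copies of a product of two of the variables

$$\sigma(Z),\quad\sigma(Z'),\quad\sigma'(Z)X_k,\quad\sigma'(Z')X'_k$$

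of layer $i$. These products have sub-exponential norm $O(l)$. By Bernstein's inequality, the normalized sum is within $O(\eta)$ of the expectation of the product, except with probability $2\exp(-\Omega(n^{1/3}/l^2))$. In layer 1, the same estimate holds for $\|y\|^2/M$, $\|y'\|^2/M$ and $\langle y,y'\rangle/M$. There are $O(lm^2)$ such events, so their total failure probability is at most $\exp(-n^{1/4})$.

It remains to follow the errors from layer to layer. Let $e_1,\dots,e_5$ be the largest errors in the five kinds of covariance below, and let $\omega$ be the actual correlation of $Z$ and $Z'$.

1. *The variances of $Z$ and $Z'$.* Since $\mathbb E\,\sigma(Z)^2=\operatorname{Var}Z$, the error $e_1$ grows by $O(\eta)$ per layer.

2. *The covariance of $Z$ and $Z'$.* With $\nu=(\operatorname{Var}Z\operatorname{Var}Z')^{1/2}$, we have $\mathbb E\,\sigma(Z)\sigma(Z')=\nu\,\kappa(\operatorname{Cov}(Z,Z')/\nu)$. This is 1-Lipschitz in the covariance and 2-Lipschitz in $\nu$. So $e_2$ grows by at most $2e_1+O(\eta)$.

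3. *$\operatorname{Cov}(Z,X_k)$ and $\operatorname{Cov}(Z',X'_k)$.* Regressing $X_k$ on $Z$ and using $Z\sigma'(Z)=\sigma(Z)$ gives $\mathbb E\,\sigma(Z)\sigma'(Z)X_k=\operatorname{Cov}(Z,X_k)$. So $e_3$ grows by $O(\eta)$.

4. *$\operatorname{Cov}(Z',X_k)$ and $\operatorname{Cov}(Z,X'_k)$.* Let $p_Z$ be the density of $Z$. Gaussian integration by parts gives
$$\mathbb E\,\sigma(Z')\sigma'(Z)X_k=\kappa'(\omega)\operatorname{Cov}(Z',X_k)+2b\,p_Z(0)\,\mathbb E[\sigma(Z')\mid Z=0]\operatorname{Cov}(Z,X_k).$$
The coefficient of $\operatorname{Cov}(Z,X_k)$ lies between $0$ and $\frac1\pi(\operatorname{Var}Z'/\operatorname{Var}Z)^{1/2}\leqslant1$. So $e_4$ grows by at most $e_3+O(\eta)$.

5. *The covariances among the $X_k$ and $X_k'$.* Let $Y,\tilde Y$ be two of these variables. By Lemma A.1, the covariance matrix of $(Z,Z')$ has least eigenvalue at least $1/(2i^2)$. Hence the projections of $Y$ and $\tilde Y$ onto the span of $Z,Z'$ have variance $O(l^2n^{-1/2})=O(\eta)$. The remainders are centered and independent of $(Z,Z')$. Therefore
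$$\mathbb E\,\sigma'(Z)\sigma'(Z')Y\tilde Y=\kappa'(\omega)\operatorname{Cov}(Y,\tilde Y)+O(\eta).$$
The same holds for $\sigma'(Z)^2$ and $\sigma'(Z')^2$, with $1$ in place of $\kappa'(\omega)$. We also have $|\omega-\omega_i|=O(e_1+e_2)$, and $\kappa''=O(l^{3/2})$ between $\omega$ and $\omega_i$. So $e_5$ grows by $O(l^{3/2}(e_1+e_2)+\eta)$.

Summing over the layers gives $e_1,e_3=O(l\eta)$, then $e_2,e_4=O(l^2\eta)$, and finally $e_5=O(l^5\eta)$. All of these are below $n^{-1/4}$, which closes the induction. □

### A.2 Proofs of the theoretical results

**Proof of Theorem 3.3.** The network parameters form three independent groups:

- the incoming weights and biases of the bulk neurons, denoted by $\mathcal B$;
- the weights between marked neurons, which give the fixed effective parameters;
- the remaining incoming weights and the biases of the marked neurons.

Let $\Phi(y)\in\mathbb R^D$ be the vector of all free effective parameters, so that $D\leqslant K^2$. Given $\mathcal B$, it is linear in the third group, so $\Phi$ is a centered Gaussian process. The coordinates belonging to different neurons $j$ are independent.

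Put $\upsilon=n^{-1/10}$, and note that $Dn^{-1/4}\leqslant\upsilon^2$. For a regular pair, we have in operator norm

$$\operatorname{Cov}(\Phi(y),\Phi(y'))=\Sigma_0+O(\upsilon^2),\qquad\operatorname{Var}\Phi(y)=\Sigma_0+\Sigma_1+O(\upsilon^2).\tag{3}$$

Here $\Sigma_0$ and $\Sigma_1$ are deterministic diagonal matrices, given by the nominal covariances. The diagonal entries of $\Sigma_0$ lie in $[0,l+2]$. By Lemma A.1, those of $\Sigma_1$ lie in $[c_0l^{-2},1]$ for a constant $c_0>0$, because the product defining $\operatorname{Cov}(X_k,X_k')$ is nonempty for a free parameter. In particular, they are at least $K^{-3}$.

*Step 1: the common component.* Draw auxiliary independent inputs $y_1,\dots,y_n\sim\gamma$ and a vector $g\sim N(0,I_D)$, and put

$$\xi=\frac1n\sum_{h=1}^n\Phi(y_h)+\upsilon g .$$

Call $(y,y')$ *good* if all pairs among $y,y',y_1,\dots,y_n$ are regular. By Lemma A.2 and Markov's inequality, with probability at least $1-1/n$ over $\mathcal B,y_1,\dots,y_n$, the pairs that are not good have $\gamma\otimes\gamma$-measure at most $\exp(-n^{1/5})$.

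The set $\mathcal Y$ of stable $y$ depends only on $\mathcal B$. By Lemma A.2, outside an event of probability $\exp(-n^{1/4})$, each $\zeta_e$ has conditional variance at least $1/2$ and each $X_{ek}$ has conditional variance at most $2$. A random $y$ is therefore unstable with probability at most

$$e^{-n^{1/4}}+nl\,(2n^{-2}+2me^{-n/4})=O(l/n).$$

So $\gamma(\mathcal Y)\geqslant1/2$ with probability $1-O(l/n)$. We fix $\mathcal B,y_1,\dots,y_n$ with both properties.

The vector $\xi$ is now centered Gaussian, and its covariance $V$ satisfies $\upsilon^2I\preceq V\preceq O(l)I$. With probability $1-O(1/n)$,

$$\|\xi\|_\infty=O(\sqrt{l\log n})\leqslant K/2,\qquad\|V^{-1/2}\xi\|\leqslant K^2.$$

We condition on such a value of $\xi$, and write $\pi_\xi=N(\xi,\Sigma_1)$.

*Step 2: the conditional laws.* Let $(y,y')$ be good, and put $\Delta=(\Phi(y)-\xi,\ \Phi(y')-\xi)$. Before conditioning on $\xi$, expanding with (3) gives

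$$\operatorname{Var}\Delta=\Sigma_1\oplus\Sigma_1+O(\upsilon^2),\qquad\operatorname{Cov}(\Delta,\xi)=O(\upsilon^2).$$

We have $\|V^{-1/2}\|\leqslant1/\upsilon$. Given $\xi$, the vector $\Delta$ is therefore Gaussian, with mean of norm $O(\upsilon K^2)$ and covariance $\Sigma_1\oplus\Sigma_1+O(\upsilon^2)$.

We compare its density with that of $N(0,\Sigma_1\oplus\Sigma_1)$ at points of norm at most $3K^2$. Since $\|\Sigma_1^{-1}\|\leqslant K^3$, the mean, the quadratic form and the determinant change the logarithm of the density by $O(K^7\upsilon)$, $O(K^{10}\upsilon^2)$ and $O(K^5\upsilon^2)$, respectively. Each of these is $O(n^{-1/12})$. The same comparison applies to each half of $\Delta$. Hence, for every Borel set $\mathcal E\subset[-K,K]^D$,

$$\begin{aligned}\Pr[\Phi(y)\in\mathcal E\mid\xi]&=(1+O(n^{-1/12}))\,\pi_\xi(\mathcal E),\\ \Pr[\Phi(y),\Phi(y')\in\mathcal E\mid\xi]&=(1+O(n^{-1/12}))\,\pi_\xi(\mathcal E)^2,\end{aligned}\tag{4}$$

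and the first estimate also holds for $y'$.

*Step 3: the target set.* The fixed effective parameters are standard Gaussians, independent of everything considered so far. Given their values, let $\mathcal E\subset[-K,K]^D$ be the set of values of $\Phi$ for which $\Theta\in\Omega_K$ and $\|\Theta'-\psi(\Theta)\|_\infty\leqslant\varepsilon$.

With probability $1-O(n^{-1/4})$, the fixed parameters are at most $K$ in absolute value and $\pi_\xi(\Theta\in\Omega)\geqslant3/4$. The second property follows from Markov's inequality, since $\Omega$ is likely. We fix such values. As $\|\xi\|_\infty\leqslant K/2$ and $\Sigma_1\preceq I$, we then have $\pi_\xi(\Theta\in\Omega_K)\geqslant1/2$.

Under $\pi_\xi$, the coordinates are independent. Each has mean $O(\sqrt{l\log n})$ and variance in $[c_0l^{-2},1]$, so its density on $[-2,2]$ is at least $n^{-O(l^3)}$. It follows that

$$\pi_\xi(\mathcal E)\geqslant\tfrac12\big(\varepsilon\,n^{-O(l^3)}\big)^d\geqslant\exp(-n^{1/6}).$$

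*Step 4: the second moment.* We use (4) on the good pairs and the trivial bound on the others. This gives

$$\mathbb E\Big[\Big(\int_{\mathcal Y}\big(\mathbf 1\{\Phi(y)\in\mathcal E\}-\pi_\xi(\mathcal E)\big)\,d\gamma(y)\Big)^2\ \Big|\ \xi\Big]\leqslant O(n^{-1/12})\,\pi_\xi(\mathcal E)^2+e^{-n^{1/5}}.$$

By Step 3, the right side is $O(n^{-1/12})\,\pi_\xi(\mathcal E)^2$. Since $\gamma(\mathcal Y)\geqslant1/2$, Chebyshev's inequality gives $\gamma\{y\in\mathcal Y:\Phi(y)\in\mathcal E\}\geqslant\pi_\xi(\mathcal E)/4$ with probability $1-O(n^{-1/12})$. The resulting bound involves only the network, so we may discard the auxiliary randomness. □

**Proof of Proposition 3.4.** A spread matrix $C_i$ is surjective, and its pseudoinverse satisfies $\|C_i^+\|\leqslant s$.

*Step 1: random right inverses.* Independently for $i=1,\dots,l-1$, choose the following.

- A diagonal matrix $S_i$ whose first $m_i$ entries are independent uniform signs and whose other entries are $1$.
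- A vector $\theta_i\in\ker C_i$ whose coordinates in a fixed orthonormal basis are independent and uniform on $[-\rho^i/s,\ \rho^i/s]$.

Define

$$\phi_i(v)=S_i\big(\rho^i\mathbf 1_i+\theta_i+C_i^+v\big),\qquad v\in\mathbb B_{i+1}.$$

We have $\|\theta_i\|\leqslant\rho^i/4$ and $\|C_i^+v\|\leqslant s^2\rho^{i+1}\leqslant\rho^i/4$. So the first $m_i$ coordinates inside the parentheses are positive, and

$$\phi_i(\mathbb B_{i+1})\subset\mathbb B_i,\qquad C_i\big(\tau_i(\phi_i(v))-\rho^i\mathbf 1_i\big)=v.\tag{5}$$

*Step 2: a fixed hyperplane meets $\phi_i(\mathbb B_{i+1})$ with probability at most $2s^{-3}$.* Let $\Pi$ be the orthogonal projection onto $\ker C_i$. Write an arbitrary vector as $h=C_i^\top\lambda+\Pi h$. Since $C_i$ is spread, for every $T\subset[m_i]$ of size $t$ we have

$$\|h\|\leqslant2\|\lambda\|+\|\Pi h\|\leqslant2s\,\|h_{[m_i]\setminus T}\|+3s\,\|\Pi h\|.\tag{6}$$

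Let $\nu$ be a unit normal of the hyperplane. Let $T$ index the $t$ largest of $|\nu_1|,\dots,|\nu_{m_i}|$. Call a sign matrix $S$ *bad* if $\|\Pi S\nu\|<s^{-4}$.

Suppose that some $S$ is bad. Then (6) with $h=S\nu$ gives $\|\nu_{[m_i]\setminus T}\|\geqslant1/(4s)$, and so $|\nu_j|\geqslant s^{-2}$ for all $j\in T$. If two distinct bad matrices $S,S'$ agreed outside $T$, then $h=(S-S')\nu$ would be supported on $T$, with $\|h\|\geqslant2s^{-2}$. But (6) would give $\|h\|\leqslant6s^{-3}$, a contradiction. Hence $S_i$ is bad with probability at most $2^{-t}\leqslant s^{-3}$.

Now fix an $S_i$ that is not bad. Some coordinate of $\Pi S_i\nu$ in the chosen basis has absolute value at least $s^{-5}$. So $\langle S_i\nu,\theta_i\rangle$ has density at most $s^6/(2\rho^i)$. The hyperplane can meet $\phi_i(\mathbb B_{i+1})$ only if this variable lies in a given interval of length $2s^2\rho^{i+1}$. This has probability at most $s^8\rho=s^{-3}$.

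*Step 3: removing the layers.* Put $G_i=G\circ\phi_1\circ\dots\circ\phi_{i-1}$, with $G_1=G$. Suppose that $i<l$ and that $G_i$ agrees on $\mathbb B_i$ with a member of $\mathcal G(l-i,s)$. Condition on $\phi_1,\dots,\phi_{i-1}$. By Step 2, with probability at least $1-2s^{-2}$, no first-layer neuron of this network changes sign on the convex set $\phi_i(\mathbb B_{i+1})$. The first layer is then affine on this set, and $G_{i+1}$ agrees on $\mathbb B_{i+1}$ with a member of $\mathcal G(l-i-1,s)$.

Put $\phi=\phi_1\circ\dots\circ\phi_{l-1}$. We conclude that $G\circ\phi$ is affine on $\mathbb B_l$ with probability at least $1-2l/s^2\geqslant1/2$.

*Step 4: the remaining kink.* By (5), $f(\phi(v))=C_l(\tau_l(v)-\rho^l\mathbf 1_l)$ on $\mathbb B_l$. The row vector $C_l$ is spread, so for some $j\leqslant m_l$ its $j$-th entry has absolute value at least $s^{-3/2}$.

Let $v$ be uniform on $[-\rho^l,\rho^l]^{r_l}$ and independent of $\phi$. Let $h$ be $2\rho^l$ times the $j$-th unit vector. The points $v-h,v,v+h$ lie in $\mathbb B_l$. The second difference of $f\circ\phi$ at these points has absolute value at least $2\rho^ls^{-3/2}$, while that of an affine function is zero. So when $G\circ\phi$ is affine, we have $|f-G|\geqslant\frac12\rho^ls^{-3/2}\geqslant2\rho^{l+1}$ at the image of one of the three points. Consequently, for some fixed $\iota\in\{-1,0,1\}$, the point $\phi(v+\iota h)$ lies in the set of the proposition with probability at least $1/6$.

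It remains to bound the density of this point. The density of $v+\iota h$ is at most $\rho^{-lr_l}$, and that of $\theta_i$ on $\ker C_i$ is at most $\rho^{-l(r_i-r_{i+1})}$. The inverse of the map $(\theta,v')\mapsto\theta+C_i^+v'$ has Jacobian $\det(C_iC_i^\top)^{1/2}\leqslant2^{r_1}$. Given the signs, the density of $\phi(v+\iota h)$ is therefore at most $2^{lr_1}\rho^{-lr_1}\leqslant\rho^{-2lr_1}$. The claim follows. □

**Lemma A.3.** *Let $Y$ be an $r\times(r+h)$ matrix, where $r\leqslant K$ and $h\geqslant0$. Suppose that its entries are independent Gaussians with arbitrary means and with variances at least $K^{-3}$. Then its least singular value is below $n^{-1/3}$ with probability at most $K(K^2n^{-1/3})^{h+1}$.*

*Proof.* If the least singular value is below $n^{-1/3}$, then some row is within $K^{1/2}n^{-1/3}$ of the span of the other rows. Condition on the other rows, and choose $h+1$ orthonormal vectors orthogonal to them. The inner products of the remaining row with these vectors have joint density at most $(K^{3}/2\pi)^{(h+1)/2}$. So they are all at most $K^{1/2}n^{-1/3}$ in absolute value with probability at most $(K^2n^{-1/3})^{h+1}$. A union bound over the rows completes the proof. □

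**Proof of Theorem 3.5.** *Part 1:* Take $c=10^{-4}$. It suffices to prove the claim with probability $1-O(n^{-1/12})$ for each single integer $s\in[n,\exp(2n^c)]$. Indeed, we can then take a union bound over the $O(\log n)$ values $n^{2^h}$. Rounding $s$ up to such a value at most squares it, which only changes $C$.

Fix $s$, and let $t$ and $\rho$ be as in Section 2.3.

*Step 1: the marked neurons.* We use one of two designs.

- *Design I*, if $2^l\leqslant l^4\log s$. Put $R_i=J_i\cup\dots\cup J_{l+1}$, and steer only $\zeta$.
- *Design II*, otherwise. Put $R_i=J_i$, and steer all free parameters.

In both designs, put $r_i=|R_i|$ for $1\leqslant i\leqslant l+1$, and define the sizes backwards by

$$m_{l+1}=1,\qquad m_i=r_{i+1}+2t\quad(1\leqslant i\leqslant l),\qquad m_0=r_1.$$

In Design I we have $m,d=O(2^lt)$. In Design II we have $m=O(l^2t)$ and $d=O(l^4t^2)$. In both cases $m=O(n^{6c})\leqslant K$, and

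$$r_1\leqslant d=O\big(\min\{2^l,\ l^4\log s\}\log s\big).\tag{7}$$

Let $\Omega$ be the condition that the following submatrices of $X$ all have least singular value at least $n^{-1/3}$:

- the square matrix $X[R_1,J_0]$;
- the matrices $X[R_{i+1},J_i\setminus T]$, for $1\leqslant i\leqslant l$ and $T\subset J_i$ with $|T|=t$.

None of their entries is steered. By Lemma A.3, under any Gaussian law as in the definition of a likely set, $\Omega$ fails with probability at most

$$K^3n^{-1/3}+K^{t+2}(K^2n^{-1/3})^{t+1}\leqslant n^{-1/4}.$$

So $\Omega$ is likely.

*Step 2: the target.* For $\Theta\in\Omega_K$, we define ideal parameters $(\zeta^*,A_0^*,A^*)$. In Design I, let $A^*=A$ and $A_0^*=A_0$. In Design II, let $N$ and $N_0$ be obtained from $A$ and $A_0$ by setting the free entries to zero, and let

$$A^*=(I+aN)^{-1}N,\qquad A_0^*=(I+aN)^{-1}N_0 .$$

The expansions $A^*=N-aN^2+\cdots$ and $A^*_0=N_0-aNN_0+\cdots$ show that these matrices have the same triangular shape and the same fixed entries as $A$ and $A_0$. Since $\|N\|,\|N_0\|\leqslant K^2n^{-1/2}$, their free entries, multiplied by $\sqrt n$, are at most $2K^4n^{-1/2}\leqslant1$ in absolute value.

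In both designs, $\|A^*\|,\|A_0^*\|\leqslant n^{-1/3}$. Let $\boldsymbol\rho$ be the vector equal to $\rho^i$ on $J_i$, and put $\zeta^*=-bA^*\boldsymbol\rho$. Then $\|\zeta^*\|\leqslant\rho$. The steered entries of $(\zeta^*,\sqrt nA_0^*,\sqrt nA^*)$ thus define a map $\psi:\Omega_K\to[-1,1]^d$.

*Step 3: the ideal system is a folding chain.* Let $z^*$ solve (1) with the ideal parameters, and put $E=(I-aA^*)^{-1}$. Since $\sigma(z)=az+b|z|$, we have

$$z^*=EA_0^*u+Q\,(|z^*|-\boldsymbol\rho),\qquad Q=bEA^*.\tag{8}$$

Put $U=(EA_0^*)[R_1,J_0]$ and $v_1=Uu$.

- In Design II, $E=I+aN$, so $EA_0^*=N_0$ and $Q=bN$. Hence $v_i=z^*_{J_i}$ satisfies (2), with $C_i=bA[J_{i+1},J_i]$ and $U=A_0[J_1,J_0]$.
- In Design I, let $v_i$ be the restriction to $R_i$ of the vector $v_1+\sum_{1\leqslant p<i}Q[\,\cdot\,,J_p]\,(|z^*|-\boldsymbol\rho)_{J_p}$. By (8), the first $m_i$ coordinates of $v_i$ are $z^*_{J_i}$. Hence (2) holds with $C_i=\big(Q[R_{i+1},J_i]\ \ I\big)$. Moreover,
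$$Q[R_{i+1},J_i]=b\,E[R_{i+1},R_{i+1}]\,A[R_{i+1},J_i].$$
Since $\|E-I\|\leqslant2n^{-1/3}$, the singular values of $E$ and of its principal submatrices lie in $[\frac12,2]$.

In both designs $\|C_i\|\leqslant2$, and the condition $\Omega$ gives

$$\big\|(C_i^\top\lambda)_{[m_i]\setminus T}\big\|\geqslant\tfrac b2\,n^{-5/6}\|\lambda\|\geqslant\|\lambda\|/s.$$

In the same way, $\|U\|\leqslant1$ and $\|U^{-1}\|\leqslant n$. So the $C_i$ are spread, and the last coordinate of $z^*$ equals $f(Uu)$ for a folding chain $f$.

*Step 4: the actual network.* Apply Theorem 3.3 with $\varepsilon=\rho^{l+2}\geqslant e^{-K}$. With probability $1-O(n^{-1/12})$, the set $\mathcal Y^*$ of inputs $y$ described there satisfies

$$\gamma(\mathcal Y^*)\geqslant\exp(-O(l^3d\log s)).$$

This event does not involve $G$.

Fix $y\in\mathcal Y^*$, together with the corresponding $f$ and $U$. Let $Uu\in\mathbb B_1$, so that $\|u\|\leqslant ns\rho\leqslant n^{-4}$. Each of $\zeta,A_0,A$ is within $m\varepsilon$ of its ideal value in norm. Hence Lemma 2.1 applies, and the last coordinate of the solution $z$ of (1) is $F(x)$. Subtracting the two systems, and using $\|u\|,\|\sigma(z^*)\|\leqslant1$, we get

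$$\|z-z^*\|\leqslant3m\varepsilon+\sqrt2\,\|A\|\,\|z-z^*\|.$$

Therefore $|F(x)-f(Uu)|\leqslant6m\varepsilon\leqslant\rho^{l+1}$.

Now let $G\in\mathcal G(l-1,s)$. The function $v\mapsto G(\sqrt{M/n}\,U^{-1}v,\ y)$ also lies in $\mathcal G(l-1,s)$. By Proposition 3.4 and $|\det U|\leqslant1$, we have $|F(x)-G(x)|\geqslant\rho^{l+1}$ on a set of $u$ of Lebesgue measure at least $\rho^{2lr_1}/6$, contained in $\{\|u\|\leqslant n^{-4}\}$.

For $x\sim\gamma$, the vector $u$ has law $N(0,(n/M)I_{r_1})$ and is independent of $y$. Its density on this ball is at least $3^{-r_1}$. By Fubini's theorem,

$$\gamma\big\{|F-G|\geqslant s^{-11(l+1)}\big\}\geqslant\gamma(\mathcal Y^*)\cdot3^{-r_1}\rho^{2lr_1}/6\geqslant\exp(-O(l^3d\log s)).$$

Together with (7), this proves Part 1.

*Part 2:* By Part 1, the $L^1$ norm is at least $s^{-Cl}\delta\geqslant\delta^2$.

*Part 3:* We have $\gamma\{\|x\|>2\sqrt M\}\leqslant e^{-M/2}<\delta$, so the set in Part 1 meets the ball. □

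**Proof of Theorem 3.6.** In this proof, constants may depend on $l$ and on the hypothesis. Let $t$ now denote an integer with $C_1\log n\leqslant t\leqslant n^{1/10}$, where $C_1$ is large. We construct networks of size $2^{O(t)}$ with error $e^{-\Omega(t^2)}$. The theorem follows by taking $t$ proportional to $\log s$.

With probability at least $1-e^{-n}$, all parameters are at most $n$ in absolute value. On the cube $[-t,t]^M$, rounding the inputs and the parameters to multiples of $2^{-3t}$ then changes each pre-activation by at most $n^{O(1)}2^{-3t}\leqslant2^{-2t}$.

Call $x$ *easy* if it lies in this cube, no hidden pre-activation vanishes at $x$, and fewer than $t$ hidden neurons satisfy $|z_j(x)|\leqslant2\cdot2^{-2t}$. Apply Lemma A.2 with $m_0=\dots=m_l=0$. Outside an event of probability $e^{-n^{1/4}}$, the pre-activations in each layer are conditionally independent Gaussians of variance at least $1/2$. By successive conditioning and a union bound over sets of $t$ neurons, a random $x$ fails to be easy with probability at most

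$$2Me^{-t^2/2}+(4nl\,2^{-2t})^t+e^{-n^{1/4}}\leqslant e^{-t^2/4}.$$

By Markov's inequality, with probability at least $1-e^{-t^2/8}$ over the network, the inputs that are not easy have measure at most $e^{-t^2/8}$.

*Part 1:* We first compute $F$ exactly on easy inputs, using ReLUs and threshold gates $\mathbf 1\{\,\cdot>0\}$.

The first layer compares each input coordinate with every multiple of $2^{-3t}$ in $[-t,t]$. These bits determine the rounded input.

Given these bits and the rounded parameters, the following algorithm runs in time polynomial in $2^t$. It evaluates the rounded network, and calls a hidden neuron undecided if its rounded pre-activation is at most $2^{-2t}$ in absolute value. For easy $x$, fewer than $t$ neurons are undecided, and all other signs are correct. The algorithm lists every completion $P\in\{0,1\}^{nl}$ of the activation pattern once, with a flag equal to $1$. It pads the list with flag-$0$ entries, or truncates it, to length $2^t$. By the hypothesis, the next $k$ layers compute all bits of this list with $2^{O(t)}$ gates.

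For a pattern $P$, let $z_j^P(x)$ and $F^P(x)$ be the affine functions obtained by freezing all slopes according to $P$. The quantities $F^P(x)$ and $(2P_j-1)z_j^P(x)$ are fixed linear combinations of $n^{O(1)}$ terms $h\prod_{j\in I}P_j$, where $h$ is $1$ or an input coordinate. For $|h|\leqslant H$, we have

$$h\prod_{j\in I}P_j=\Big(h-H\sum_{j\in I}(1-P_j)\Big)_+-\Big(-h-H\sum_{j\in I}(1-P_j)\Big)_+ .\tag{9}$$

So one more layer computes these quantities for all listed patterns.

The next layer computes the bits $\mathbf 1\{(2P_j-1)z_j^P(x)>0\}$. By induction on the layers of the original network, they all equal $1$ exactly when $P$ is the true pattern of $x$. A last hidden layer multiplies $F^P(x)$ by these bits and by the flag, using (9). The output is the sum over the list. This network has $k+4$ hidden layers and size $2^{O(t)}$, and it equals $F$ on easy inputs.

Finally, replace each gate $\mathbf 1\{h>0\}$ by $(\lambda h)_+-(\lambda h-1)_+$. For each $x$, no value changes once $\lambda$ is large enough. So for a suitable $\lambda$, we obtain a ReLU network $G$ that equals $F$ on a subset of the cube of measure at least $1-2e^{-t^2/8}$.

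*Part 2:* Use one more layer to clip $G$ to $[-H,H]$, where $H=\max_{[-t,t]^M}|F|\leqslant n^{O(1)}$. Since $\|F\|_{L^4(\gamma)}\leqslant n^{O(1)}$, the Cauchy–Schwarz inequality bounds the $L^2$ error by $n^{O(1)}(2e^{-t^2/8})^{1/4}\leqslant e^{-t^2/40}$. □

**Proof of Corollary 3.7.** We use two known results. A ReLU architecture with $P$ parameters and depth $H$ defines a class of sets of VC dimension $O(PH\log P)$ [BHLM19]. For such a class of VC dimension $V$, a sample of size $O(\delta^{-1}(V\log(1/\delta)+\log s))$ meets every member of measure at least $\delta$, with probability at least $1-1/s$ [BEHW89].

A leaky ReLU is a linear combination of two ReLUs. So the sets $\{|F-G|\geqslant s^{-Cl}\}$, for $G\in\mathcal G(l-1,s)$, are all defined by one ReLU architecture with $s^{O(1)}$ parameters, and $V=s^{O(1)}$. By Theorem 3.5, each of these sets has measure at least $\delta$. We may assume $C\geqslant1$, so that $\delta^{-1}\geqslant s^{\log s}$. Hence $\lceil\delta^{-2}\rceil$ samples suffice. □
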